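# Nested Communities Govern Multi-Stage Group Testing on Bounded-Degree Graphs

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper asks how many tests a given connected graph requires when up to $k$ defective vertices out of $n$ must be identified without error in $s$ stages, using connected pools of any size. The answer depends on nested communities. Let $h_s(K)$ be the largest branching factor $h$ of an $s$-level hierarchy of vertex sets in which every set has at most $K$ boundary edges and every leaf has at least $hK$ vertices. For bounded degree, fixed $s\ge2$, and $k$ above a constant, $\Omega(k\,h_s(K_1))$ tests are necessary and $O(k\,(h_s(K_2)+1)\log^{s-1}n)$ tests are sufficient, where $K_1$ and $K_2$ are both of order $k$. In particular, two stages and $O(k\log n)$ tests suffice on bounded-degree expanders for every $k$. The optimal numbers of tests on grids and on chains of large expanding communities follow up to a factor $O(\log^{s-1}n)$. For defective links and schemes that end with individual testing, the analogous bounds hold without a degree restriction.**

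***Index Terms*—Adaptive algorithms, communities, graph constraints, group testing, network tomography.**

## I. Introduction

Group testing locates a few defective items by testing pools, each test reporting whether its pool contains a defective. When any pool is allowed, two stages of parallel tests already attain the optimal order $k\log(n/k)$ for $k\le n/2$ [2].

When pools must be connected in a graph, the value of a stage depends on the graph. Sihag, Tajer, and Mitra [1] give a two-stage scheme for rapidly mixing graphs in which $k$ is at most of the order of the minimum degree. For graphs made of loosely connected communities, they add a third stage. This suggests a question: *is the extra stage necessary, and are communities the only reason for needing one?*

For bounded-degree graphs, we answer both parts affirmatively, up to logarithmic factors in the number of tests and constant factors in $k$. Here a community means any set with a small boundary, and communities may be nested.

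### A. Related Literature

*Pooling constraints:* Non-adaptive testing with connected pools is studied in [3]–[5]. The general guarantees there, like those in [1], require a degree, connectivity, or expansion that grows with $k$. Some such condition is unavoidable with one stage: once $k$ exceeds the maximum degree, every vertex must be tested alone (compare [5, Prop. 4.3]).

*Adaptivity:* Karbasi and Zadimoghaddam [6] give a 2-approximation for fully sequential testing on any graph, and a multi-stage algorithm for uniformly distributed defectives. For a fixed number of stages and worst-case defectives, tight bounds are known on the path [7]. We are not aware of a graph-by-graph characterization for any fixed $s\ge2$.

*Communities:* In [8] and [9], community or graph structure describes which items are likely to be defective together. Here the defective set is arbitrary, and the graph only restricts the pools.

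*Techniques:* Connecting the tested items through other vertices is the hub idea of [10]. Our anchors are related to detection sets [11] and are obtained by a recursion in the style of expander hierarchies [12]. The backbone in Appendix B follows the rent-or-buy approach of [13]. Its analysis uses greedy ball selection [14], moats [15], and random partitions [16]. The passage from lengths to congestion by duality is as in [17].

### B. Contributions

We introduce a cut parameter $h_s$ and prove an upper bound (Theorem 1) and a lower bound (Theorem 2) in terms of it. The main work is the upper bound, which turns the absence of nested communities into a testing scheme. It rests on a lifting step that treats the pools of one stage as the items of the preceding stage.

The upper bound also covers weighted graphs of large degree. For two stages, it removes the restriction on $k$ in [1], and for $k\le n^{1-\epsilon}$ it saves at least a factor of the mixing time. On a bounded-degree chain of $M$ large expanding communities, the optimum with $s$ stages is $kM^{1/(s-1)}$ up to logarithmic factors, for fixed $s$ and $k$ above a constant.

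Our pools are not drawn from the random walk of [1], and their sizes are unrestricted. We prove that the designs exist and do not claim an efficient construction.

## II. Preliminaries

Let $G=(V,E)$ be a connected simple graph with $n\ge2$ vertices. An unknown set $S\subseteq V$ with $|S|\le k$ is defective, where $1\le k\le n$. Logarithms are natural, and $H_n\triangleq\sum_{j\le n}1/j$. For a function $f$ on $V$, we write $f(A)\triangleq\sum_{v\in A}f(v)$.

*Definition 1 (Pool):* A pool is a nonempty connected subgraph of $G$. It is *positive* if it meets $S$ and *negative* otherwise.

The vertex sets of pools are exactly the sets that a walk can visit. Definition 6 of [1] mentions induced paths and cycles, but the algorithms there pool the vertices visited by a walk, and we follow the algorithms.

*Definition 2 (Scheme):* An $s$-stage scheme performs $s$ batches of tests. Each batch is a deterministic function of the earlier outcomes, and the scheme must always identify $S$. The least worst-case total number of tests is denoted by $T_s(G,k)$.

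Counting outcomes gives
$$T_s(G,k)\ \ge\ \log_2\sum_{i\le k}\binom ni\ \ge\ k. \tag{1}$$

The edges may carry positive weights, which enter only the analysis. Let $\delta(A)$ be the total weight of the edges between $A$ and $V\setminus A$, and let $\Delta$ be the maximum weighted degree. We always scale the weights so that
$$\delta(A)\ge1\qquad\text{for all }\ \varnothing\ne A\subsetneq V. \tag{2}$$
An *unweighted* graph has unit weights and satisfies (2) automatically.

*Definition 3 (Community):* A $K$-community is a set $A\subseteq V$ with $\delta(A)\le K$.

*Definition 4 (Nesting number):* A $(K,h)$-hierarchy with $s$ levels assigns a $K$-community to each node of the complete $h$-ary tree of depth $s-1$, so that:

- the root receives $V$;
- the children of a node receive pairwise disjoint subsets of that node's set;
- each leaf receives at least $hK$ vertices.

The nesting number $h_s(K)$ is the largest $h\ge1$ for which such a hierarchy exists, or $0$ if there is none.

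For example, $h_2(K)$ is the largest $h$ for which $G$ has $h$ disjoint $K$-communities of size at least $hK$. Since the leaves are disjoint,
$$h_s(K)\le(n/K)^{1/s}. \tag{3}$$

## III. Graph-Constrained Pooling

This section provides the two ingredients of the scheme. Here and in Appendices A–C, we assume that $G$ has a spanning tree $\mathcal T$ all of whose edges have weight at least $1$. The proof of Theorem 1 removes this assumption. Fix integers
$$m\ge4,\qquad \kappa\ge3280\,\Delta k. \tag{4}$$

### A. Anchors

*Definition 5 (Mass):* A mass is a function $\mu:V\to\mathbb Z\cap[0,4\Delta]$ that is not identically zero.

A mass will record where the pools of one stage are based. The first lemma derives from $\mu$ a mass $\mu'$ of *anchors* for the preceding stage. A set with large $\mu$ and small boundary must contain anchors, and anchors accumulate only where there are many communities.

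*Lemma 1 (Anchors):* For every mass $\mu$ there is a mass $\mu'$ with the following properties.

1) For all $A\subseteq V$,
$$2\delta(A)+\mu'(A)\ \ge\ g(A)\triangleq\min\{\kappa,\ \mu(A)/m\}. \tag{5}$$

2) Every $4\kappa$-community $U$ with $\mu'(U)\ge m\kappa$ contains at least $(m-34)/6$ disjoint $4\kappa$-communities $A$ with $\mu(A)\ge m\kappa$.

*Proof:* See Appendix A. □

### B. Pool Construction

*Definition 6 ($(\mu,b)$-family):* For a positive integer $b$, a $(\mu,b)$-family is a list of pools, each with one of its vertices designated as its *base*. Every vertex $v$ must be the base of at most $b\mu(v)$ pools and lie in at most $b\Delta$ pools.

*Lemma 2 (Lifting):* Let $\lambda\triangleq\lceil C_1\log n\rceil$ for a sufficiently large absolute constant $C_1$. Let $\mu$ and $\mu'$ be masses satisfying (5), and let $\mathcal P$ be a $(\mu,b)$-family. There is a $(\mu',\lambda b)$-family $\mathcal P'$ such that, for every $S$ with $|S|\le k$, all but at most $\lambda bm\kappa$ members of $\mathcal P$ are contained in a negative member of $\mathcal P'$.

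*Proof:* See Appendix C. □

The requirement on $\kappa$ in (4) does not depend on $b$. The lemma can therefore be iterated without increasing the boundary size of the communities involved.

## IV. Algorithms and Main Results

### A. General Graphs

Let $\mu_s\equiv1$, and let $\mathcal P_s$ be the list of single vertices, which is a $(\mu_s,1)$-family. For $j=s-1,\dots,1$, obtain $\mu_j$ from $\mu_{j+1}$ by Lemma 1, and $\mathcal P_j$ from $\mathcal P_{j+1}$ by Lemma 2. Thus $\mathcal P_j$ is a $(\mu_j,\lambda^{s-j})$-family. The tests are performed in the opposite order.

1. **Scanning:** Stage 1 tests every member of $\mathcal P_1$.
2. **Filtration:** For $1<j<s$, stage $j$ tests the members of $\mathcal P_j$ that are not contained in a negative member of $\mathcal P_{j-1}$.
3. **Isolation:** Stage $s$ individually tests the vertices that lie in no negative member of $\mathcal P_{s-1}$.

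Every skipped pool is negative. By induction, the status of every member of $\mathcal P_j$ is known after stage $j$, so the scheme identifies $S$.

*Theorem 1 (Sufficient number of tests):* There is an absolute constant $C$ such that, for every weighted graph satisfying (2), every $s\ge2$, and every integer $K\ge C\Delta k$,
$$T_s(G,k)\ \le\ (C\log n)^{s-1}\,K\,\big(h_s(K)+1\big). \tag{6}$$

*Proof:* We first obtain the tree $\mathcal T$. Win's theorem [18] states that a connected graph has a spanning tree of maximum degree at most $t$, where $t\ge3$, if deleting any vertex set $X$ leaves at most $(t-2)|X|+2$ components. By (2), deleting a nonempty $X$ leaves at most $\Delta|X|$ components, so we may take $t=\lceil\Delta\rceil+2$. Add $1$ to the weight of each edge of this tree. The maximum weighted degree grows by a factor of at most $5$, and $h_s(K)$ does not increase. It therefore suffices to treat the new weights.

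Put $h=h_s(K)$, $m=6h+40$, and $\kappa=\lfloor K/4\rfloor$. For large $C$, condition (4) holds and $6\kappa\ge K$.

We claim that $\mu_1(V)<m\kappa$. Otherwise, Lemma 1 gives $h+1$ disjoint $4\kappa$-communities of $\mu_2$-mass at least $m\kappa$. Apply the lemma inside each of them, and continue down to $\mu_s$. The leaves have at least $m\kappa\ge(h+1)K$ vertices. This is a $(K,h+1)$-hierarchy with $s$ levels, contradicting the definition of $h$.

Hence stage 1 uses at most $\lambda^{s-1}m\kappa$ tests. By Lemma 2, stage $j+1$ uses at most $\lambda^{s-j}m\kappa$. The total is at most $3\lambda^{s-1}m\kappa\le30\lambda^{s-1}K(h+1)$. □

The converse applies to all schemes, including those whose last stage uses pooled tests.

*Theorem 2 (Necessary number of tests):* Let $G$ be unweighted, let $s\ge2$, and let $K\ge1$ be an integer with $2(s-1)K+\Delta+1\le k$. Then
$$T_s(G,k)\ \ge\ \tfrac12\,K\,h_s(K). \tag{7}$$

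*Proof:* See Appendix D. □

*Corollary 1 (Bounded degree):* Fix $s\ge2$ and $\Delta$, and let $k\ge4s+\Delta$. Put $K_1=\lfloor(k-\Delta-1)/(2s-2)\rfloor$ and $K_2=\lceil C\Delta k\rceil$. Every connected unweighted graph of maximum degree $\Delta$ satisfies
$$\Omega\big(k\,h_s(K_1)\big)\ \le\ T_s(G,k)\ \le\ O\big(k\,(h_s(K_2)+1)\log^{s-1}n\big).$$

*Remark 1 (Scope):* The two sides evaluate $h_s$ at arguments that differ by a constant factor. We do not claim that the two values are always comparable, although they are in the examples below. Some dependence on $\Delta$ is necessary in Theorem 1. In a star with a defective center, every leaf must be tested alone. Thus $T_s\ge n-1$ for $k\ge2$, despite (3).

For well-connected graphs, define the expansion
$$\psi\triangleq\min_{0<|A|\le n/2}\frac{\delta(A)}{\Delta|A|},$$
which is unchanged when the weights are scaled.

*Corollary 2 (Two stages):* For every connected weighted graph and every $k$,
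$$T_2(G,k)=O(\psi^{-1}k\log n).$$

*Proof:* Scale the weights so that $\Delta=1/\psi$. Then $\delta(A)\ge\min\{|A|,n-|A|\}$, which gives (2). Of two disjoint sets of size at least $2K$, the smaller has boundary at least $2K$. Hence $h_2(K)\le1$, and Theorem 1 applies. □

*Remark 2 (Mixing time and sparsity):* Let $\varpi$ be the mixing time used in [1, Theorem 1], and let $\pi_{\mathsf{ratio}}$ be the ratio of the largest to the smallest weighted degree. That theorem gives $O(\varpi^2\pi_{\mathsf{ratio}}k\log(n/k))$ tests, provided that $k\varpi^2\pi_{\mathsf{ratio}}$ is at most of the order of the minimum degree.

After $\varpi$ steps, the walk is within total variation $1/4$ of stationarity. Its bottleneck ratio is therefore at least $1/(4\varpi)$ [19, Sec. 7.2], which gives $\psi^{-1}\le4\varpi\pi_{\mathsf{ratio}}$. Corollary 2 thus yields $O(\varpi\pi_{\mathsf{ratio}}k\log n)$ tests with no restriction on $k$.

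On bounded-degree expanders, Corollary 2 and (1) give $T_2=\Theta(k\log n)$ for $k\le n^{1-\epsilon}$ and fixed $\epsilon>0$. One stage needs $n$ tests as soon as $k>\Delta$.

### B. Graphs With Communities

*Corollary 3 (Expanding communities):* Fix $s\ge2$, $\Delta$, and $\phi>0$. Let $G$ be unweighted with maximum degree $\Delta$, and let $V$ be partitioned into $M$ parts. Suppose that within each part, every set $X$ of at most half the vertices has at least $\phi|X|$ edges to the rest of that part. Then
$$T_s(G,k)=O\big(kM^{1/(s-1)}\log^{s-1}n\big).$$
Suppose in addition that $k\ge4s+\Delta$, that each part has at least $kM$ vertices, and that the only edges between parts are single edges joining consecutive parts. Then
$$T_s(G,k)=\Omega\big(kM^{1/(s-1)}\big).$$

*Proof:* A $K$-community that contains at most half of every part has at most $K/\phi$ vertices. So if $h>1/\phi$, each leaf of a $(K,h)$-hierarchy contains more than half of some part. The leaves are disjoint, which forces $h^{s-1}\le M$. Theorem 1 now gives the upper bound.

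In the chain, any run of consecutive parts has boundary at most $2\le K_1$. Nested runs, with single parts as leaves, form a $(K_1,\lfloor M^{1/(s-1)}\rfloor)$-hierarchy. Theorem 2 gives the lower bound. □

*Remark 3 (Value of the third stage):* On such a chain with $M=k$, two stages need $\Omega(k^2)$ tests, while three stages need only $O(k^{3/2}\log^2n)$. The extra stage introduced in [1] can therefore save a polynomial factor. The count in [1, Theorem 2] does not show this saving, because it spends $\Omega(k)$ tests on each of up to $k$ affected communities.

### C. Inhibitors and Defective Links

*Remark 4 (Inhibitors):* In the ternary model of [1], a pool containing one of at most $r$ inhibitors returns a third symbol. Treat this symbol as positive, and run the scheme with $k+r$ in place of $k$. Every defective and every inhibitor is then tested individually in the last stage. Hence Theorem 1 holds with $k+r$ in place of $k$ and with no additional stage.

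In network tomography, the items are edges, and a pool is positive if it contains a defective edge. Let $T_s^{\mathsf E}(G,k)$ be the optimum over schemes whose last stage individually tests every edge that has not appeared in a negative pool. Define $h_s^{\mathsf E}$ as in Definition 4, measuring each leaf by the sum of its degrees instead of its number of vertices.

*Theorem 3 (Defective links):* There is an absolute constant $C$ such that the following holds for every connected unweighted graph, regardless of its degrees. If $s\ge2$ and $K,K'$ are positive integers with $2(s-1)K\le k$ and $K'\ge Ck$, then
$$\tfrac12K\,h_s^{\mathsf E}(K)\ \le\ T_s^{\mathsf E}(G,k)\ \le\ (C\log n)^{s-1}K'\big(h_s^{\mathsf E}(K')+1\big).$$

*Proof:* See Appendix E. □

## V. Case Study: Grids

Grids have no planted communities, but their subcubes are communities in the sense of Definition 3.

*Corollary 4 (Grids):* Fix $p,s\ge2$, and let $G$ be the $p$-dimensional grid with equal sides and $n$ vertices. Define
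$$\Gamma(k)\triangleq\min\Big\{k^{\frac1{(p-1)(s-1)}},\ (n/k)^{1/s}\Big\}.$$
For all $1\le k\le n$,
$$\Omega\big(k\,\Gamma(k)\big)\ \le\ T_s(G,k)\ \le\ O\big(k\,\Gamma(k)\log^{s-1}n\big).$$

*Proof:* In a $(K,h)$-hierarchy with $h\ge2$, some child $A$ of the root satisfies $h^{s-1}K\le|A|\le n/2$. Sets of at most $n/2$ vertices satisfy $\delta(A)=\Omega(|A|^{1-1/p})$ [20], so $h^{s-1}=O(K^{1/(p-1)})$. Together with (3) and Theorem 1, this proves the upper bound.

If $\Gamma(k)$ is below a suitable constant, the lower bound follows from (1). Otherwise, take $K=K_1$. For a small constant $c>0$, let $h=a^p$ be the largest $p$th power of an integer with $h\le c\,\Gamma(K)$. Put $\ell=\lceil(hK)^{1/p}\rceil$. A cube of side $\ell a^{s-1}$ has at most $2^ph^sK\le n$ vertices, so it fits in the grid.

Subdivide this cube recursively $s-1$ times, each time into $a^p$ equal cubes. Every resulting cube has at most $2^ph^{s-1}K\le2^pcK^{p/(p-1)}$ vertices, and hence boundary at most $K$ when $c$ is small. The smallest cubes have at least $hK$ vertices. With $V$ as the root, this is a $(K,h)$-hierarchy, and Theorem 2 applies. □

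For example, on the square grid the two-stage optimum is $\min\{k^2,\sqrt{nk}\}$ up to a factor $O(\log n)$. For $k\le n^{1/3}$, the optima for two, three, and four stages are $k^2$, $k^{3/2}$, and $k^{4/3}$, up to logarithmic factors.

## VI. Conclusions

On bounded-degree graphs, the cost of testing with a fixed number of stages is governed by nested sets with small boundary. The characterization holds up to a factor $O(\log^{s-1}n)$ in the number of tests and a constant factor in $k$. Two questions remain open: whether the power of the logarithm can be made independent of $s$, and which parameter replaces $h_s$ for defective vertices in graphs of unbounded degree.

## Appendix A: Proof of Lemma 1

*Decomposition.* Call $A$ *deficient* if $\delta(A)<g(A)$. Let $V_1,\dots,V_t$ be a maximal collection of pairwise disjoint, inclusion-minimal deficient sets, and let $V_0$ be the rest of $V$. No proper subset of $V_i$ is deficient for $i\ge1$. No subset of $V_0$ is deficient either, since it would contain a minimal deficient set that could be added to the collection.

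Let $\gamma(v)$ be the total weight of the edges from $v$ to parts other than its own. Define $\eta=0$ on $V_0$, and
$$\eta(v)\triangleq g(V_i)\,\frac{\mu(v)}{\mu(V_i)}\qquad(v\in V_i,\ i\ge1).$$
Then $\eta\le\mu/m$. For $i\ge1$, we also have $\eta(V_i)=g(V_i)\le\kappa$, and hence $\eta(X)\le g(X)$ for all $X\subseteq V_i$.

For any $A$ and $i$, the set $A\cap V_i$ either is not deficient or equals $V_i$ with $i\ge1$. In both cases, $g(A\cap V_i)\le\delta(A\cap V_i)+\eta(A\cap V_i)$. Since $g$ is subadditive,
$$g(A)\le\sum_{i=0}^t\delta(A\cap V_i)+\eta(A)\le\delta(A)+\gamma(A)+\eta(A). \tag{8}$$

*Rounding.* Root $\mathcal T$ and process its vertices from the leaves upward. Each vertex adds what it receives from its children to $\gamma(v)+\eta(v)$. A non-root vertex keeps the integer part and passes the fractional part to its parent. The root rounds up. Let $\mu'$ be the result.

Less than one unit crosses each tree edge, and at most $\delta(A)$ tree edges leave $A$. Therefore
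$$-\delta(A)\ \le\ \mu'(A)-\gamma(A)-\eta(A)\ \le\ \delta(A)+1. \tag{9}$$
Inequalities (8) and (9) give (5), and in particular $\mu'(V)>0$. Moreover, $\mu'(v)\le\Delta+4\Delta/m+\Delta+1\le4\Delta$. So $\mu'$ is a mass.

*Finding communities.* Let $\delta(U)\le4\kappa$ and $\mu'(U)\ge m\kappa$. For $i\ge1$, put $U_i=U\cap V_i$, and let $e_i$ be the weight between $U_i$ and $V_i\setminus U$. Then $\sum_ie_i\le\delta(U)$.

If $U_i\ne\varnothing$, then $V_i\setminus U$ is not deficient, so
$$\eta(V_i\setminus U)\le\delta(V_i\setminus U)=\delta(V_i)-\gamma(U_i)+e_i\le\eta(V_i)-\gamma(U_i)+e_i .$$
This gives the following bounds, which are trivial when $U_i=\varnothing$:
$$\gamma(U_i)\le\eta(U_i)+e_i,\qquad \delta(U_i)=\gamma(U_i)+e_i\le\eta(U_i)+2e_i. \tag{10}$$

An edge counted in $\gamma(U\cap V_0)$ either ends in some $U_i$ or leaves $U$. In the latter case, it is not counted in any $e_i$. Thus
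$$\gamma(U)\le2\sum_{i\ge1}\gamma(U_i)+\delta(U)-\sum_{i\ge1}e_i\le2\eta(U)+2\delta(U).$$
By (9),
$$m\kappa\le\mu'(U)\le3\eta(U)+3\delta(U)+1\le3\eta(U)+13\kappa .$$

Each $\eta(U_i)$ is at most $\kappa$. Greedily group the sets $U_i$ into bundles whose $\eta$-value lies in $[\kappa,2\kappa)$, leaving a remainder of value less than $\kappa$. The number of bundles is at least $(\eta(U)-\kappa)/(2\kappa)\ge(m-16)/6$.

At most three bundles have $\sum e_i>\kappa$. By (10), the union of the sets in any other bundle has boundary at most $4\kappa$. Since $\eta\le\mu/m$, its $\mu$-mass is at least $m\kappa$. There are at least $(m-34)/6$ such bundles. □

## Appendix B: Auxiliary Result

Let $\mu$ and $\mu'$ satisfy (5). Form $G^+$ by adding a vertex $\rho$ adjacent to every $v$ with $\mu'(v)>0$. Give the edge $\rho v$ capacity $\mu'(v)$, and give each edge of $G$ capacity equal to twice its weight. Write $c_e$ for capacities and $\partial A$ for the set of edges of $G^+$ leaving $A$. Then (5) reads
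$$c(\partial A)\ge\min\{\kappa,\ \mu(A)/m\}\qquad(A\subseteq V). \tag{11}$$

*Lemma 3 (Backbone):* Assign lengths $x_e\ge0$ to the edges of $G^+$. Let $d$ be the resulting distance, and let $W=\sum_ec_ex_e$. There is a connected subgraph $B$ of $G^+$ containing $\rho$ such that
$$\kappa\sum_{e\in B}x_e\le8W,\qquad\sum_{v\in V}\mu(v)\,d(v,B)\le60\,mH_nW .$$

*Proof:* Let $r_v$ be the least radius at which the closed ball around $v$ contains $\rho$ or has $\mu$-mass at least $m\kappa$. Then $r_\rho=0$ and $|r_u-r_v|\le d(u,v)$.

Start with $Y=\{\rho\}$. Scan the vertices in nondecreasing order of $r_v$, adding $v$ to $Y$ whenever $d(v,Y)>4r_v$. At the end, $d(v,Y)\le4r_v$ for all $v$, and
$$d(u,v)>4\max\{r_u,r_v\}\qquad\text{for distinct }u,v\in Y. \tag{12}$$
Let $B$ be the union of shortest paths realizing a minimum spanning tree of $(Y,d)$. If $Y=\{\rho\}$, let $B=\{\rho\}$.

*Length of $B$.* For $t\ge0$, join the points of $Y$ that are within distance $t$ of each other. Let $n_t$ be the number of resulting components that do not contain $\rho$. The minimum spanning tree has length $\int_0^\infty n_t\,dt$.

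Call such a component *active* if it contains a point $u$ with $t\ge2r_u$, and let $a_t$ be the number of active components. By (12), an inactive component is a single point $u$ with $t<2r_u$. That point forms an active component by itself for $2r_u\le t\le4r_u$. Hence $\int n_t\,dt\le2\int a_t\,dt$.

The *moat* of a component is the set of vertices within distance $t/2$ of it. The moats of all components, including that of $\rho$, are disjoint. The moat of an active component contains a ball of radius $r_u$ around one of its points $u$, and it avoids $\rho$. Its mass is therefore at least $m\kappa$, and by (11) its boundary has capacity at least $\kappa$.

Consider an edge $e=yz$. If a moat contains $y$ but not $z$, then $d(y,Y)\le t/2<d(y,Y)+x_e$. This confines $t$ to an interval of length $2x_e$. Summing over both ends of every edge gives $\kappa\int a_t\,dt\le4W$, which proves the first bound.

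*Distances to $B$.* Since $d(v,B)\le4r_v$, it suffices to show that $\sum_v\mu(v)r_v\le15mH_nW$.

Call $u$ a *center* if $r_u>0$. Order the centers uniformly at random, and independently choose $\theta$ uniformly in $[0,1/2]$. Say that $u$ *reaches* $v$ if $d(u,v)\le\theta r_u$. Assign each vertex to the first center that reaches it, if there is one, and let $A_u$ be the set assigned to $u$.

Every $v$ with $r_v>0$ is assigned, and $v\in A_u$ implies $r_u/2\le r_v\le3r_u/2$. By the definition of $r_u$, the set $A_u$ avoids $\rho$ and has mass less than $m\kappa$. Hence (11) gives $\mu(A_u)\le m\,c(\partial A_u)$, and so
$$\sum_v\mu(v)r_v\le\frac{3m}2\sum_ec_e\,\xi_e,\qquad \xi_e\triangleq\sum_{u:\,e\in\partial A_u}r_u. \tag{13}$$

Fix $e=yz$. We have $\xi_e=0$ unless the first center $u$ that reaches an end of $e$ reaches exactly one end, say $y$. In that case, if $z$ is assigned to $u'$, then $r_{u'}\le2r_z\le2r_y+2x_e\le3r_u+2x_e$. Thus $\xi_e\le4r_u+2x_e$.

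Rank the centers in nondecreasing order of $d(u,\{y,z\})/r_u$. The center $u$ of rank $j$ reaches exactly one end of $e$ with probability at most $2x_e/r_u$. For any such $\theta$, all centers of smaller rank also reach an end, so $u$ is the first to do so with probability at most $1/j$. Therefore
$$\mathbb E[\xi_e]\le2x_e+\sum_{j\le n}\frac{8x_e}j\le10H_nx_e .$$
Taking expectations in (13) completes the proof. □

## Appendix C: Proof of Lemma 2

Put $q=\lceil mH_n\rceil$ and $D=b\kappa$.

*Clusters.* Take a depth-first tour of $\mathcal T$, omitting the final return to the root. Each vertex appears in it at most $\Delta$ times. Sort the members of $\mathcal P$ by the first appearance of their bases. Divide them into consecutive groups of $q$, leaving fewer than $q$ over.

The *cluster* of a group is the union of its pools with the stretch of the tour from its first base to its last. Each cluster is a connected subgraph of $G$. The stretches have disjoint interiors as intervals of the tour, and their ends are bases of pools in the group. So each vertex lies in at most $b\Delta+\Delta\le2b\Delta$ clusters.

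*Routing.* A *configuration* consists of a connected subgraph $B\ni\rho$ of $G^+$ and, for each cluster $Q$, a path $L_Q$ in $G^+$ from $Q$ to $B$. The path may be a single vertex. The load of the configuration on an edge $e$ is
$$\ell_e\triangleq\kappa\,\mathbf 1\{e\in B\}+\tfrac1b\,\#\{Q:e\in L_Q\}.$$

Given lengths $x$, take $B$ from Lemma 3 and let each $L_Q$ be a shortest path. The length of $L_Q$ is at most the average distance from the $q$ bases of its group to $B$. Each $v$ is a base at most $b\mu(v)$ times, so
$$\sum_ex_e\ell_e\le8W+\frac1q\sum_v\mu(v)\,d(v,B)\le68\sum_ex_ec_e .$$
Such a configuration exists for every $x\ge0$, and there are finitely many configurations. By the minimax theorem, some distribution on configurations satisfies
$$\mathbb E[\ell_e]\le68\,c_e\qquad\text{for every edge }e\text{ of }G^+. \tag{14}$$

The edges at a vertex $v\in V$ have total capacity at most $6\Delta$. If $v\in B$, then $B$ uses one of these edges. If $v\in L_Q\setminus Q$, then so does $L_Q$. Summing (14) over these edges and adding the clusters that contain $v$ gives
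$$\kappa\,\mathbb P(v\in B)+\tfrac1b\,\mathbb E\,\#\{Q:v\in Q\cup L_Q\}\le410\Delta. \tag{15}$$

*One round.* Draw a configuration, and independently select each cluster with probability $1/D$. Let $F$ be the union of $B$ and all $Q\cup L_Q$ for which $Q$ is selected. Then $F$ is connected and contains $\rho$.

The pools of this round are the components of $F-\rho$. Each contains a vertex $v$ with $\rho v\in F$, which we take as its base. By (14) and (15),
$$\mathbb P(\rho v\in F)\le\frac{68\,\mu'(v)}\kappa,\qquad\mathbb P(v\in F)\le\frac{410\Delta}\kappa. \tag{16}$$

Fix $S$ with $|S|\le k$. Say that the round *clears* $Q$ if $Q$ is selected and $F$ avoids $S$. In that case, all pools in the group of $Q$ lie in one negative pool of the round.

Fix a set $Z$ of $D$ clusters, and call a cluster $Q$ *dirty* if $Q\cup L_Q$ meets $S$. By (15) and (4), the variable
$$\mathbf 1\{B\text{ meets }S\}+\frac{\#\{\text{dirty clusters}\}}{D}$$
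has mean at most $410\Delta k/\kappa\le1/8$. By Markov's inequality, with probability at least $3/4$, the subgraph $B$ avoids $S$ and fewer than $D/2$ clusters are dirty.

Given such a configuration, no dirty cluster is selected with probability at least $1/2$. Independently, some member of $Z$ that is not dirty is selected with probability at least $1-e^{-1/2}>1/3$. The round therefore clears a member of $Z$ with probability at least $1/8$.

*All rounds.* Let $\mathcal P'$ consist of the pools of $J=\lceil40D\log n\rceil$ independent rounds. For a fixed pair $(S,Z)$, the probability that no member of $Z$ is ever cleared is at most $e^{-J/8}\le n^{-5D}$.

There are at most $b\mu(V)\le4b\Delta n$ clusters, and hence at most $(4e\Delta n/\kappa)^D\le n^D$ choices of $Z$. There are at most $(n+1)^k\le n^D$ choices of $S$. So with probability at least $1-n^{-3D}$, every $S$ leaves fewer than $D$ clusters uncleared. Including the leftover pools, fewer than $Dq\le\lambda bm\kappa$ members of $\mathcal P$ then fail to lie in a negative member of $\mathcal P'$.

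It remains to check Definition 6. We have $J/\kappa\le41b\log n$. By (16), for large $C_1$, the number of pools based at $v$ has mean at most $\lambda b\mu'(v)/6$. Likewise, the number of pools containing $v$ has mean at most $\lambda b\Delta/6$.

Each of these counts is a sum $X$ of independent indicators, so $\mathbb P(X\ge t)\le2^{-t}$ for $t\ge6\,\mathbb E[X]$. If $\mu'(v)=0$, no pool is based at $v$. Otherwise, $\mu'(v)\ge1$. Hence $\mathcal P'$ is a $(\mu',\lambda b)$-family with probability at least $1-2n2^{-\lambda}$. The two failure probabilities sum to less than $1$, so the required family exists. □

## Appendix D: Proof of Theorem 2

Let $h=h_s(K)\ge1$, and fix a $(K,h)$-hierarchy. Suppose that some scheme always uses fewer than $hK/2$ tests. By (1), $k<hK/2$.

An adversary marks vertices and descends the hierarchy from $A_0=V$. In stage $j\le s-1$, it does the following.

1. It chooses a child $A_j$ of $A_{j-1}$ that wholly contains fewer than $K$ of the pools of this stage. Such a child exists because the $h$ children are disjoint.
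2. It marks one vertex in each of these pools, and all outside neighbors of $A_j$. This adds at most $2K$ marks.
3. It declares a pool positive exactly when the pool contains a marked vertex.

A connected pool that meets $A_j$ either lies inside $A_j$ or contains an outside neighbor of it. By induction, every pool of stages $1,\dots,j$ that meets $A_j$ is declared positive.

The vertices newly marked in stage $j$ lie in $A_{j-1}$, because the outside neighbors of $A_{j-1}$ are already marked. New marks therefore contradict no earlier answer.

Let $S_0$ be the final marked set, and let $A=A_{s-1}$. Then $|S_0|\le2(s-1)K$, and every $S$ with $S_0\subseteq S\subseteq S_0\cup A$ is consistent with all answers so far.

We have $|A\setminus S_0|\ge hK-k>hK/2$, so some $v\in A\setminus S_0$ is not tested alone in stage $s$. Let $S_1$ consist of $S_0$ and the neighbors of $v$, and let $S_2=S_1\cup\{v\}$. These are distinct sets of size at most $k$, and both lie between $S_0$ and $S_0\cup A$.

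Every pool of stage $s$ that contains $v$ also contains a neighbor of $v$. Hence $S_1$ and $S_2$ produce the same outcomes in every stage, a contradiction. □

## Appendix E: Proof of Theorem 3

*Lower bound.* Let $h=h_s^{\mathsf E}(K)\ge1$, and suppose that fewer than $hK/2$ tests suffice. Use the adversary of Appendix D, now marking the boundary edges of $A_j$ and one edge in each pool that lies inside $A_j$. Pools without edges are ignored. At most $2(s-1)K\le k$ edges are marked.

Every pool of stages $1,\dots,j$ with a vertex in $A_j$ is declared positive. Every edge marked in stage $j$ has an end in $A_{j-1}$, so the answers remain consistent. At least $hK/2$ edges have an end in $A_{s-1}$, and none of them has appeared in a negative pool. The last stage must test each of them, a contradiction.

*Upper bound.* Let $\mathcal T$ be any spanning tree. Drop the bound $4\Delta$ from Definition 5; the proofs of properties 1) and 2) in Lemma 1, and of Lemma 3, do not use it. Replace the condition on $\kappa$ by $\kappa\ge3280k$. In Definition 6, require every pool to contain an edge, and replace the bound $b\Delta$ per vertex by a bound $b$ per edge.

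Let $\mu_s(v)$ be the degree of $v$. The single edges, each based at either of its ends, form a $(\mu_s,1)$-family $\mathcal P_s$.

In Appendix C, the tour crosses each edge at most twice, so each edge lies in at most $b+2\le3b$ clusters. Every edge $e$ of $G$ has capacity $2$. Thus (14) gives
$$\kappa\,\mathbb P(e\in B)+\tfrac1b\,\mathbb E\,\#\{Q:e\in Q\cup L_Q\}\le139 .$$
This implies (15) for edges, with $1$ in place of $\Delta$, and the analysis of one round is unchanged. Components of $F-\rho$ without edges contain no cluster and are discarded.

There are at most $b|E|$ clusters, and hence at most $n^{2D}$ choices of $Z$. There are at most $n^{2k}\le n^D$ choices of $S$. The failure probability $n^{-5D}$ per pair still suffices, and the final union bound has at most $n+n^2$ terms. So Lemma 2 holds for edges.

The proof of Theorem 1 now applies without changing the weights, with leaves measured by $\mu_s$. The last stage of the resulting scheme individually tests every edge that has not appeared in a negative pool, as required. □

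## References

[1] S. Sihag, A. Tajer, and U. Mitra, "Adaptive graph-constrained group testing," *IEEE Trans. Signal Process.*, vol. 70, 2022.

[2] A. De Bonis, L. Gąsieniec, and U. Vaccaro, "Optimal two-stage algorithms for group testing problems," *SIAM J. Comput.*, vol. 34, no. 5, pp. 1253–1270, 2005.

[3] N. J. A. Harvey, M. Pătraşcu, Y. Wen, S. Yekhanin, and V. W. S. Chan, "Non-adaptive fault diagnosis for all-optical networks via combinatorial group testing on graphs," in *Proc. IEEE INFOCOM*, 2007, pp. 697–705.

[4] M. Cheraghchi, A. Karbasi, S. Mohajer, and V. Saligrama, "Graph-constrained group testing," *IEEE Trans. Inf. Theory*, vol. 58, no. 1, pp. 248–262, 2012.

[5] B. Spang and M. Wootters, "Unconstraining graph-constrained group testing," in *Proc. APPROX/RANDOM*, 2019; numbering as in arXiv:1809.03589.

[6] A. Karbasi and M. Zadimoghaddam, "Sequential group testing with graph constraints," in *Proc. IEEE Inf. Theory Workshop*, 2012, pp. 292–296.

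[7] F. Cicalese, P. Damaschke, L. Tansini, and S. Werth, "Overlaps help: Improved bounds for group testing with interval queries," in *Proc. COCOON*, LNCS 3595, 2005.

[8] P. Nikolopoulos, T. Guo, S. R. Srinivasavaradhan, C. Fragouli, and S. Diggavi, "Community aware group testing," 2020, arXiv:2007.08111.

[9] J. Li, L. Chai, and H. Zhang, "Graph-aware group testing with locally clustered infections," 2026, arXiv:2609.20418.

[10] M. Wang, W. Xu, E. Mallada, and A. Tang, "Sparse recovery with graph constraints," 2012, arXiv:1207.2829.

[11] J. Kleinberg, "Detecting a network failure," in *Proc. IEEE FOCS*, 2000.

[12] G. Goranci, H. Räcke, T. Saranurak, and Z. Tan, "The expander hierarchy and its applications to dynamic graph algorithms," in *Proc. ACM-SIAM SODA*, 2021.

[13] D. R. Karger and M. Minkoff, "Building Steiner trees with incomplete global knowledge," in *Proc. IEEE FOCS*, 2000.

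[14] R. R. Mettu and C. G. Plaxton, "The online median problem," *SIAM J. Comput.*, vol. 32, no. 3, 2003.

[15] M. X. Goemans and D. P. Williamson, "A general approximation technique for constrained forest problems," *SIAM J. Comput.*, vol. 24, no. 2, 1995.

[16] G. Călinescu, H. Karloff, and Y. Rabani, "Approximation algorithms for the 0-extension problem," in *Proc. ACM-SIAM SODA*, 2001.

[17] H. Räcke, "Optimal hierarchical decompositions for congestion minimization in networks," in *Proc. ACM STOC*, 2008.

[18] S. Win, "On a connection between the existence of $k$-trees and the toughness of a graph," *Graphs Combin.*, vol. 5, pp. 201–205, 1989.

[19] D. A. Levin and Y. Peres, *Markov Chains and Mixing Times*, 2nd ed. American Mathematical Society, 2017.

[20] B. Bollobás and I. Leader, "Edge-isoperimetric inequalities in the grid," *Combinatorica*, vol. 11, no. 4, pp. 299–314, 1991.
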